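# Keeping the Remainder

Claude

*Autonomous unpublished manuscript*

## Simulating Extended Resolution with Cooper's Rule

**Abstract** We show that the CutSat procedure for linear integer arithmetic, with restarts and a free choice of strategy, is polynomially equivalent to extended resolution on connected clause sets without unit clauses. The input is not modified, and every new variable is produced from a conflict by Cooper's rule. The simulating strategy applies that rule to bounded variables and learned constraints, and is not the two-layered strategy designed for termination. For arbitrary integer programs, bounded or not, we show that the underlying inference rules are equivalent to extended resolution on a binary encoding.

## 1 Introduction

A conflict-driven solver that reports unsatisfiability has built a proof, so it cannot be faster than the shortest proof its rules allow. For SAT this limit is known: clause learning with restarts and ideal decisions is polynomially equivalent to resolution [3,21]. One reason for moving to richer constraints, such as integer inequalities or disjunctions of parity equations [4], is to get past this limit. Cutting planes are indeed exponentially stronger than resolution [13]. On clausal input, however, the usual pseudo-Boolean conflict analysis falls back to resolution [25], and cutting planes have exponential lower bounds of their own [22].

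Above both systems lies *extended resolution*, in which a proof may give names to subformulas. It is equivalent to extended Frege [12], it simulates the DRAT certificates of modern SAT solvers [18], and no superpolynomial lower bound is known for it. Solvers that aim at this system are given a rule designed for the purpose [2].

In this paper we find that an existing decision procedure already has this power. The CutSat procedure of Jovanović and de Moura [17] lifts clause learning to the integers. To handle unbounded variables it has an additional mechanism, *strong conflict resolution*, which applies one step of Cooper's quantifier elimination [14] to a conflict. That step avoids a disjunction by introducing a bounded variable. The mechanism was meant to ensure termination, and was left out of the implementation reported in [17].

To see what else it can do, take the clauses $x\vee u\vee v$, $x\vee\bar u\vee w$ and $\bar x\vee z$. Conflict analysis adds the first two, which leaves us with

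$$2x+v+w\ge 1\ ,\qquad x\le z\ .$$

After the decisions $v=w=z=0$, no value of $x$ fits. Strong conflict resolution responds with a variable $k\in\{0,1\}$ such that $2\mid k+1-v-w$. In other words, it defines $k$ as $v\leftrightarrow w$. This definition was dictated by the input, and need have nothing to do with a short proof. Our task is to get from such accidental definitions to arbitrary ones, starting from any input and learning only from conflicts.

Our main result (Theorem 2) is that this can be done. *On connected clause sets without unit clauses, CutSat with restarts is polynomially equivalent to extended resolution.* Any clause set can be brought into this form with one extra variable. It follows that strong conflict resolution can shorten runs exponentially on 0-1 problems, where it is not needed for termination. For general integer programs we prove the equivalence for the inference rules, without the control imposed by the search (Theorem 1). No bounds on the variables are assumed there.

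The main result concerns the existence of short runs, and the strategy uses much of the freedom in the transition system. It delays propagation, reorders variables, forgets inequalities, and applies Cooper's rule to learned constraints over bounded variables. We make no claim for the two-layered strategy of [17], or for the calculus of Bromberger, Sturm and Weidenbach [6], who found and repaired problems with its termination.

The closest earlier result that we know is by Robere, Kolokolova and Ganesh [23]. They show that SMT solvers for uninterpreted functions reach the power of Frege systems when they may introduce new literals freely. Cutting planes with an explicit extension rule are studied in [8]. Our simulation of single resolution steps follows [3], and our use of redundant clauses to steer learning resembles [16]. There the redundant clauses are added to the input, while here the solver has to produce them itself.

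## 2 Preliminaries

Polynomials are linear with integer coefficients, variables range over $\mathbb Z$, and numbers are written in binary. A *constraint* is an inequality $p\le0$ or a congruence $d\mid p$ with $d>0$. We write $f\ge e$ for $e-f\le 0$. An inequality is *simple* if it has the form $\pm x+c\le0$.

A *formula* $F$ is a set of clauses, none of which contains a variable twice. Its encoding $C_F$ consists of the bounds $0\le x\le1$ and, for each clause, the inequality $\sum\ell\ge1$ over its literals, where $\bar x=1-x$.

**Definition 1 (Proper Formula)** A formula is *proper* if every clause has at least two literals, and the graph that joins variables occurring in a common clause is connected.

Let $F^+$ be obtained by taking one new variable $v$ and replacing each clause $D$ by $D\vee v$ and $D\vee\bar v$. If $F$ has no empty clause, then $F^+$ is proper and equivalent to $F$.

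An *extended resolution* (ER) refutation first adds the clauses of definitions $e\leftrightarrow\alpha\wedge\beta$, where $e$ is new and $\alpha,\beta$ are literals of earlier variables. It then derives the empty clause by resolution.

To apply ER to a set $C$ of inequalities, we use the usual binary encoding $B_w(C)$. Replace each variable by $-2^w+\sum_{j=0}^w2^jb_j$, with bits of its own. For each inequality $f\ge0$, take the least $N\ge 0$ such that $f+2^N\ge0$ for all values of the bits. Write $f+2^N$ as a sum of terms $2^j\ell$, where $\ell$ is a literal or $1$. Going from low weights to high, replace three terms of equal weight (two, if only two remain) by a sum bit and a carry bit. The formula $B_w(C)$ contains the clauses of these adders and, for each inequality, the clause saying that some remaining term of weight at least $2^N$ is true.

## 3 A Proof System with Remainders

The following inferences underlie CutSat. All are stated in [17] except Div-Round, which is performed there when a congruence propagates a bound. True constant inequalities may be used as axioms.

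- **Combine.** From $p\le0$ and $q\le0$ infer $\lambda p+\mu q\le0$, for integers $\lambda,\mu\ge0$.
- **Normalize.** From $dp+c\le0$, with $d>0$, infer $p+\lceil c/d\rceil\le0$.
- **Div-Round.** From $d\mid g$ and $\pm g+ds+c\ge0$ infer $\pm g+ds+d\lfloor c/d\rfloor\ge0$.
- **Div-Solve.** From $d_1\mid a_1x+p_1$ and $d_2\mid a_2x+p_2$ infer
$$d_1d_2\mid dx+\alpha d_2p_1+\beta d_1p_2\ ,\qquad d\mid a_2p_1-a_1p_2\ ,$$
where $d=\gcd(a_1d_2,a_2d_1)=\alpha a_1d_2+\beta a_2d_1$.
- **Cooper-Left.** From $-ax+p\le0$, $bx-q\le0$ and $d\mid cx+s$, with $a,b,c>0$ and $x$ not in $p,q,s$, infer
$$0\le k\le m\ ,\quad bp-aq+bk\le0\ ,\quad a\mid k+p\ ,\quad ad\mid ck+cp+as\ ,$$
where $k$ is fresh and $m+1=\operatorname{lcm}(a,\,ad/\gcd(ad,c))$.

The third premise of Cooper-Left may be the trivial $1\mid x$. Then $m=a-1$, and the two congruences coincide. **Cooper-Right** is the same rule applied to $-x$. A *Cooper refutation* is a derivation by these rules that ends in a false constant inequality, or in a congruence $d\mid\sum a_ix_i+c$ with $\gcd(d,a_1,\dots,a_n)\nmid c$.

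**Lemma 1** *A Cooper refutation of $C_F$ can be turned into an ER refutation of $F$ in polynomial time. The same holds for $C$ and $B_w(C)$, with $w$ given in unary.*

*Proof* We use the theorem of Cook [10], in the form given by [7]: if the theory $S^1_2$ proves that a polynomial-time checkable system refutes only unsatisfiable formulas, then its refutations translate into ER in polynomial time.

A satisfying assignment of the formula gives an integer solution of the constraints. At each Cooper-Left step, extend the solution by

$$k=(ax-p)\bmod(m+1)\ ,$$

and treat Cooper-Right symmetrically. Since $m$ is written in the refutation, the whole extension is computable in polynomial time. As $0\le k\le ax-p$, we have $bp-aq+bk\le a(bx-q)\le0$. The two congruences hold with $ax-p$ in place of $k$. They therefore hold for $k$, because $a\mid m+1$ and $ad\mid c(m+1)$. The other rules preserve truth by elementary identities and division with remainder. By induction every line is true, which is impossible for the last one. The argument uses only basic arithmetic and induction on polynomial-time predicates, both available in $S^1_2$. ∎

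For the other direction, two remainders are enough to perform a division.

**Lemma 2** *Suppose $0\le f\le R$ and $0\le k_0\le m$ have been derived, where the variable $k_0$ does not occur in $f$. Then a constant number of steps yield fresh variables $b,h$ with*

$$f=2h+b\ ,\qquad 0\le b\le1\ ,\qquad 0\le h\le\lfloor R/2\rfloor\ .$$

*Proof* If $g\ge0$ is derived and does not contain $k_0$, we can apply Cooper-Left to $ak_0+g\ge0$ and $k_0\le m$. This gives a fresh $k$ with $0\le k<a$ and $a\mid k-g$.

First obtain $b$ with $2\mid b-f$, and round $f-b+1\ge0$ to $f-b\ge0$. Choose an odd $M>R$, put $\mu=(M+1)/2$, and obtain $h$ with $0\le h<M$ and $M\mid h-\mu(f-b)$. Div-Solve on $b$, with $\alpha=-1$ and $\beta=1$, gives $2M\mid b+2h-f$. This polynomial has the derivable bounds $-R$ and $2M-1$, and Div-Round moves both to $0$. Normalize gives the bound on $h$. ∎

**Theorem 1 (Integer Programs)** *There is a polynomial $w_0$ with the following property. For every set $C$ of inequalities and every $w\ge w_0(|C|)$, Cooper refutations of $C$ and ER refutations of $B_w(C)$ can be translated into each other in time polynomial in their size, $|C|$ and $w$.*

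*Proof* By Lemma 1, we need only translate from ER. We first remove the unbounded directions, following the idea of Bromberger [5]. Write the inequalities as $f_i=A_ix+c_i\ge0$, and let $Z$ be the set of rows that vanish on the cone $\{r:Ar\ge0\}$. Linear programming and the Hermite normal form [24] give, in polynomial time:

- an integer vector $r$ with $A_ir=0$ for $i\in Z$ and $A_ir\ge1$ otherwise;
- positive integers $\lambda_i$ with $\sum_{i\in Z}\lambda_iA_i=0$;
- a unimodular $V$ with $A_ZV=[H\ \ 0]$, where $H$ has full column rank.

Put $P=V\operatorname{diag}(I,0)V^{-1}$, where $I$ has as many columns as $H$. Then $P$ is integral, $A_ZP=A_Z$, and $P$ has the same row space as $A_Z$. Since $\sum_Z\lambda_if_i$ is constant, we can derive an upper bound on each $f_i$ with $i\in Z$, and hence both bounds on each coordinate of $Px$.

Let $x^*=Px+Lr$. For $i\in Z$, the polynomial $f_i(x^*)$ equals $f_i(x)$. For a large enough $L$ of polynomial length, the other inequalities $f_i(x^*)\ge0$ follow from the bounds on $Px$. We choose $w_0$ so that $-2^w\le x_j^*<2^w$ follows too. In particular, $C$ is unsatisfiable if $B_w(C)$ is.

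If $A_Z=0$, this means that some $f_i$ is a negative constant, and we are done. Otherwise some variable occurs in $A_Z$ with both signs, and one Cooper step supplies a variable $k_0$ for Lemma 2.

Repeated halving now gives the bits of each $x_j^*+2^w$. Halving the sum of the inputs of an adder gives its two outputs. The clauses of the adder follow in constantly many steps, by the completeness of cutting planes for 0-1 variables [9]. Adding the equations of the adders to $f_i(x^*)\ge0$ gives $\sum_j2^js_j\ge2^N$ for the remaining terms $s_j$. With the bounds $0\le s_j\le1$, one Normalize step gives $\sum_{j\ge N}s_j\ge1$. We have derived $B_w(C)$. Finally, $\alpha\wedge\beta$ is the carry of $\alpha+\beta$, and cutting planes simulate resolution [13]. ∎

This proof is not available to the search procedure. It adds unrelated inequalities at will, and applies Cooper's rule where there is no conflict. The next two sections do without both.

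## 4 The Search Procedure

### 4.1 Transition rules

We recall the procedure from [17]. A state is $\langle M,C\rangle$ or, during conflict analysis, $\langle M,C\rangle\vdash I$. Here $C$ is a set of constraints, and the trail $M$ is a sequence of decided and implied bounds. An implied bound on $x$ carries a *justification*, an inequality with coefficient $\pm1$ on $x$. A variable is *fixed* if its two bounds coincide.

- **Decide** fixes a variable at its current lower or upper bound.
- **Propagate** appends a better bound on $x$ that follows from some $J\in C$ and is consistent with $M$. Its justification is $\mathsf{tight}(J,x,M)$. This is computed by adding earlier justifications to $J$ until all coefficients are divisible by that of $x$, and then normalizing.
- **Conflict** enters $\langle M,C\rangle\vdash I$ when the bounds make $I\in C$ false.
- **Resolve** removes a final implied bound and, if the signs permit, cancels its variable in $I$ with a multiple of its justification. **Skip-Decision** removes a final decision if $I$ stays false.
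- **Learn** adds $I$ to $C$. **Backjump** cuts the trail just before a decision and propagates $I$ there. **Unsat** applies when $I$ is a false constant inequality.
- **Forget** removes an inequality implied by the other constraints.
- **Solve-Div** performs Div-Solve, and **Unsat-Div** detects an unsolvable congruence.

Suppose $d\mid x+p$ is in $C$, the polynomial $p$ is fixed, and the lower bound of $x$ violates the congruence. **Propagate-Div** raises that bound to the next solution. If this would pass the upper bound, **Conflict-Div** applies instead. In both cases the explanation is obtained by tightening $-dz+x+p\le0$ for an auxiliary variable $z$, eliminating $x$ on the way, and then substituting $x+p$ for $dz$. Upper bounds are treated symmetrically. Other coefficients of $x$ are allowed, but our runs will not need them.

Strong conflict resolution depends on a set $U$ that contains all unbounded variables, and on a variable order in which $U$ comes last. The order may be changed during the search. A *conflicting core* for $x$ consists of two inequalities and at most one congruence from $C$, such that all their other variables are fixed and no integer value of $x$ satisfies them.

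- **Resolve-Cooper** applies when the least variable that has a conflicting core lies in $U$. It adds the conclusions of Cooper-Left or Cooper-Right for such a core. The fresh variable becomes the least variable and stays outside $U$.

We take $U$ to be the set of input variables. We make one addition to the system, the usual rule **Restart** [20], which empties the trail of a state $\langle M,C\rangle$. The implementation in [17] also uses restarts. We omit the rules that report a solution and that introduce slack variables, since we are refuting bounded problems.

A run is *reasonable* if propagation of simple inequalities always has priority. Its *size* is the total length of its states, including the intermediate results of $\mathsf{tight}$.

**Lemma 3** *A run that ends in $\mathsf{unsat}$ can be turned into a Cooper refutation in polynomial time. If the input has no congruences and Resolve-Cooper is not used, only Combine and Normalize are needed.*

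*Proof* Resolve and $\mathsf{tight}$ consist of Combine and Normalize steps. When $-dz+g\le0$ is tightened for a congruence $d\mid g$, a combination $q\le0$ of justifications is added such that $g+q=ds+c$. Thus $q\le0$ is the inequality $g-ds-c\ge0$, and the explanation follows by Div-Round, with a final tightening. Every other transition derives nothing or applies a rule of Section 3. ∎

### 4.2 Derived steps

Our runs are made of short episodes that begin and end in a *base state*. This is the state reached from the empty trail by propagating all simple inequalities, and then certain one-variable inequalities designated in Section 5.3. In our base states each variable $x$ has bounds $l<u$, and each bound is justified by the simple inequality that states it. To *learn* $I$ means to pass from the base state for $C$ to the base state for $C\cup\{I\}$.

The *lower literal* of $x$ is $x-l$ and its *upper literal* is $u-x$. Each is the complement of the other. To *falsify* a literal is to decide $x$ so that the literal becomes $0$. We call $x$ *Boolean* if $u-l=1$.

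The letters $E,G,J,K$ now denote sums of literals with positive integer weights. The operations $\lceil G/d\rceil$ and $G\bmod d$ act on the weights. A sum is *consistent* if it contains no complementary literals. A *weighted clause* is an inequality $E\ge1$, where $E$ is consistent and has total weight at least $2$. A weighted clause is never simple, so learning one does not change the base trail.

We need $\mathsf{tight}$ only for inequalities $\pm ax+\sum c_i\ell_i+c\le0$ in which each $\ell_i$ has been falsified or has $c_i>0$. For a falsified literal, the rules Decided-Lower and Decided-Upper of [17, Section 4.1] replace $c_i$ by $a\lfloor c_i/a\rfloor$. If $c_i>0$, the strategy may replace it by $0$ instead. This is done by Decided-Lower-Neg or Decided-Upper-Pos, or by Resolve-Implied if the variable is undecided. The result is then normalized.

**Lemma 4** *Let $C$ contain the weighted clauses $c\ell+E\ge1$ and $d\bar\ell+G\ge1$, where $\ell$ is Boolean and does not occur in $E$, $\bar\ell$ does not occur in $G$, and $E+G$ is consistent. Then we can learn*

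$$E+c\lceil G/d\rceil\ge1\ ,$$

*or reach $\mathsf{unsat}$ if $E$ and $G$ are empty.*

*Proof* Falsify the literals of $E+G$. Propagate $\bar\ell\ge1$, with justification $\bar\ell+\lceil G/d\rceil\ge1$. The first premise is now false, and Conflict and Resolve produce the stated inequality. If it is constant, apply Unsat. Otherwise apply Learn, Backjump over the last decision, and Restart. ∎

We call the first premise the *target* and the second the *reason*.

**Lemma 5** *A resolution derivation with Boolean pivots can be followed step by step on weighted clauses. The largest weight at most triples in each step.*

*Proof* Choose the roles in Lemma 4 so that $c\le d$. Then $c\lceil g/d\rceil\le g+c$, which gives the bound. The result has total weight $1$ only if $G$ is empty and $E$ is a single literal $m$ of weight $1$. In that case $d\ge2$, and we exchange the roles to learn $dm\ge1$. ∎

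The next lemma says that a congruence yields Gomory's fractional cuts [15]. It also lets us keep terms that the cut would discard. These redundant terms will allow us to bring unrelated literals together.

**Lemma 6** *Let $d\mid g$ be in $C$, and let $x$ have coefficient $1$ in $g$. Choose a literal $\lambda$ of $x$ and a literal $\ell_i$ of each other variable in $g$, and write*

$$\pm g=\lambda+c_0+\textstyle\sum c_i\ell_i\ .$$

*Assume $c_0\equiv-1\pmod d$. Let $G=\sum c_i'\ell_i$, where $c_i'$ is $c_i\bmod d$ or, optionally when $c_i>0$, is $c_i$.*

*(a) We can learn $\lambda+G\ge1$.*

*(b) Let $x$ be Boolean and let $\bar\lambda+E\ge e$ be in $C$, with $e\ge1$ and $x$ not in $E$. Assume that $E+\sum\ell_i$ is consistent and that some literal of $E$ has weight at least $e$. Then we can learn $E+G\ge e$ directly.*

*Proof* By symmetry, let $\lambda$ be the lower literal. Falsify the $\ell_i$. The congruence then fails at $\lambda=0$ and holds at $\lambda=1$. In tightening $-dz+g\le0$, we remove $\lambda$ and replace $c_i$ by $c_i-c_i'$. Rounding gives

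$$dz\ge c_0+1+\textstyle\sum(c_i-c_i')\ell_i\ ,$$

and substituting $g$ for $dz$ gives $\lambda+G\ge1$.

For (a), falsify $\lambda$ last and apply Conflict-Div. For (b), falsify the literals of $E$ as well, with one of weight at least $e$ decided last of all. Then apply Propagate-Div, Conflict and Resolve. In both cases Learn, Backjump over the last decision, and Restart finish the episode. ∎

Resolve-Cooper applies only to the least conflicting variable, so we must avoid causing other conflicts.

**Definition 2 (Quiet Decisions)** Given a set of decisions, a constraint is *active for $v$* if it contains $v$ and all its other variables are decided. The decisions are *quiet* if, for each variable $v$ that is decided or is not an input variable, some integer value of $v$ satisfies all constraints active for $v$.

The value in this definition need not be the decided one.

**Lemma 7** *Let $\ell$ be a literal of an input variable $x$. Let $C$ contain $a\ell+E\ge e$ and $\bar\ell+G\ge1$, where $a\ge2$ and $x$ is not in $E$ or $G$. Suppose that quiet decisions for the variables of $E$ and $G$ make $E<e$ and $G=0$. Then we can add a fresh variable $k$ with*

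$$0\le k\le a-1\ ,\qquad a\mid k+e-E\ ,\qquad aG+E-k\ge e\ .$$

*Proof* Make the decisions. The two inequalities require $\ell\ge1$ and $\ell\le0$, so they form a conflicting core. Order the input variables so that the decided ones come first and $x$ comes next. By quietness, no smaller variable has a conflicting core. Apply Resolve-Cooper, with Cooper-Left if $\ell=x$ and Cooper-Right otherwise. Propagate the new bounds and restart. ∎

With Cooper-Right the constant in the congruence differs by $a$, which never matters. Note that $x$ is also the largest variable of its core, so our result holds whether or not the rule demands this.

We will never forget an input constraint, a bound or a congruence. Every inequality that we do forget follows from these by the computation in Lemma 1.

## 5 Extension by Strong Conflict Resolution

Fix an unsatisfiable proper formula $F$. We first obtain four auxiliary variables from the conflicts of $F$ itself. With their help we assemble inequalities of our choice, and strong conflict resolution turns these into gates.

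### 5.1 The first remainders

**Definition 3 (Bridge)** Let $k$ be a 0-1 variable, $\beta$ a Boolean literal, and $J$ a consistent sum of Boolean literals, all over distinct variables. A *bridge* from $\alpha=\bar k$ to $\beta$ with *load* $J$ is a congruence $2\mid k-\beta-2J+c_0$ with $c_0$ odd.

A bridge says that $\alpha=\beta$, whatever its load. Let $m$ have weight $c$ in $J$. Applying Lemma 6(a) with $\lambda=\bar\alpha$ and with $\lambda=\alpha$, we can learn

$$\bar\alpha+\beta\ge1\ ,\quad\ \alpha+\bar\beta\ge1\ ,\quad\ \bar\alpha+\beta+2c\,\bar m\ge1\ ,\quad\ \alpha+\bar\beta+2c\,m\ge1\ .\tag{1}$$

**Lemma 8** *In polynomial time we can construct a run from $C_F$ that either reaches $\mathsf{unsat}$, or adds five 0-1 variables and five congruences with the following properties. Four of the variables have upper literals $t_0,\dots,t_3$. One congruence is $2\mid\bar t_0+2-2J_0$. Three are bridges from $t_1,t_2,t_3$ to $t_0$, with a common load $J$. The sums $J_0$ and $J$ contain only input variables, and some input variable $y$ occurs in all five congruences.*

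*Proof* Begin with the empty assignment $\rho$. While some unassigned literal can be made true without unit propagation falsifying a clause, add it and its consequences to $\rho$. Call a literal *free* if the final $\rho$ leaves it unassigned. Every clause not satisfied by $\rho$ has at least two free literals. Free literals exist because $F$ is unsatisfiable, and making any of them true leads to a conflict by propagation. A *context* is a sum of literals that are false under $\rho$.

*A literal of weight two.* Let $m$ be free, and consider the propagation from $\rho$ and $\bar m$. Starting from the falsified clause, resolve away the propagated literals in reverse order by Lemma 4, using their clauses as reasons. The free literals have total weight at least $2$ at the start. This weight never decreases, since each reason contains a second free literal. We therefore learn

$$A_m:\quad a_m m+K_m\ge1\ ,$$

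where $a_m\ge2$ and $K_m$ is a context. Do this for all free $m$. Using $A_{\bar m}$ as a reason, we can now replace any free literal $m$ by a context, without changing the weights of the other free literals.

In one of these derivations, take the first inequality in which a free literal $x_0$ has weight above $1$. This is a merge in the sense of [1]. The step that produced it added an input clause once, so the weight is exactly $2$. Removing the other free literals gives

$$2x_0+K\ge1\ .\tag{2}$$

Similarly, take any clause not satisfied by $\rho$ and any two of its free literals $\bar m,m'$. Removing the others gives a *link* $\bar m+m'+K'\ge1$ from $m$ to $m'$. Its context $K'$ includes all literals of the clause that are false under $\rho$. A link leaves every free $m$, since propagating $m$ leads to a conflict.

*A nonempty context.* Using a link from $x_0$ as a reason turns (2) into $2m'+K+2K'\ge1$. So we can make $K$ nonempty, with a new choice of $x_0$, unless $K$ and the contexts of all links reachable from $x_0$ are empty. In that case, consider the propagation from $\rho$ and $x_0$. By induction, each propagated literal is reachable from $x_0$, and each clause used gives a reachable link. Hence none of these clauses has a literal that is false under $\rho$, and $A_{\bar x_0}$ has empty context. Resolving it with (2) gives $\mathsf{unsat}$. We may therefore assume that $K$ contains a variable $y$.

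*Five remainders.* Choose links $\bar x_{i-1}+x_i+K_i\ge1$ for $i=1,2,3$. We apply Lemma 7 with one of these as its second inequality, falsifying $x_i$ and the contexts involved. Before each application, we forget all derived inequalities except the bounds, the three links and the current first inequality.

From (2) and the first link we get a variable $k$ with

$$2\mid k+1-K\ ,\qquad 2x_1+2K_1+K+\bar k\ge2\ .$$

Lemma 6(b) replaces $\bar k$ by $K\bmod2$, which makes every weight even. The result is $2x_1+2J_0\ge2$, where the context $J_0$ contains $y$. From this and the second link we get a variable whose upper literal we call $t_0$, with

$$2\mid\bar t_0+2-2J_0\ ,\qquad 2x_2+t_0+2J\ge3\ ,$$

where $J=J_0+K_2$. Finally, apply Lemma 7 three times to the last inequality and the third link, deciding $t_0=1$. This gives the bridges $2\mid\bar t_i+3-t_0-2J$ for $i=1,2,3$. Forget the remaining derived inequalities other than the bounds.

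It remains to check quietness. Each time, the decided input variables agree with $\rho$, apart from a single free variable. So every fully decided input clause is satisfied, and no link is fully decided. The first inequality contains the undecided variable being eliminated. The only congruence that can be fully decided is that of $t_0$, and $t_0=1$ satisfies it. Hence each decided variable may keep its value. For an undecided fresh variable, only its bounds and its own congruence can be active, and these have a solution. ∎

### 5.2 Assembling inequalities

The congruences imply that every $t_i$ equals $1$. We never record this as a simple inequality, so the search can keep assuming the opposite. This gives us an unlimited supply of conflicts.

**Lemma 9** *Suppose $C$ contains the congruences of Lemma 8. Let $E$ and $G$ be nonempty consistent sums that do not involve the $t_i$.*

*(a) We can learn $2t_i\ge1$ for each $i$.*

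*(b) From $t_0+E\ge1$ we can learn $ct_1+E\ge1$, for $c\in\{1,2,3\}$.*

*(c) From $ct_i+E\ge1$, with any $c\ge1$, we can learn $t_0+E^\circ\ge1$, where $E^\circ$ is $E$ with all weights set to $1$.*

*(d) From $t_0+E\ge1$ and $t_0+G\ge1$ we can learn $t_0+E+G\ge1$, if $E+G$ is consistent.*

*Proof* From (1) and Lemma 4 we learn $\bar t_i+t_j\ge1$ for all $i\ne j$. Used as a reason, such a clause *renames* $t_i$ to $t_j$, or $\bar t_j$ to $\bar t_i$, keeping the weight. Used as a target, it *divides*: the renamed literal gets weight $1$, and the other weights are divided by its old weight and rounded up.

Let $m$ have weight $c$ in $J$. By (1) and a renaming we learn

$$\bar t_1+t_0+2c\,\bar m\ge1\ ,\qquad\bar t_3+t_2+2c\,m\ge1\ .$$

Resolving on $m$ gives $\bar t_1+t_0+2c\,\bar t_3+2c\,t_2\ge1$. Renaming $t_0$ to $t_2$ gives that literal weight $2c+1$, and dividing there yields $\bar t_1+\bar t_3+t_0\ge1$. Renaming $\bar t_1$ to $\bar t_3$ instead, and dividing there, yields $\bar t_1+t_0+t_2\ge1$. Since one index is unused, further renamings give

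$$\bar t_i+\bar t_j+t_h\ge1\ ,\qquad\bar t_i+t_j+t_h\ge1\tag{3}$$

for all distinct $i,j,h$.

For (a), apply Lemma 6(b) to the congruence of $t_0$ and to $\bar t_0+t_1+t_2\ge1$, with all $c_i'=0$. This gives $t_1+t_2\ge1$, and we rename.

For (b), the second clause of (3), used as a reason, replaces a literal $t_i$ by $t_j+t_h$. Do this $c-1$ times to a literal of weight $1$, and rename all the results to $t_1$.

For (c), divide and rename to get $t_0+\lceil E/c\rceil\ge1$. Applying (b) with weight $2$ and dividing halves all weights of the sum, rounding up. Repeat this logarithmically many times.

For (d), rename the premises to $t_1+E\ge1$ and $t_2+G\ge1$, and use them as reasons against $\bar t_1+\bar t_2+t_0\ge1$. ∎

Call $t_0+m\ge1$ the *handle* of the literal $m$. A variable is *captured* if the handles of both its literals are in $C$.

A bridge to $\beta=t_i$ lets us capture every variable of its load. Indeed, from the clauses (1) and the unit clause $\beta$ of Lemma 9(a), resolution derives in turn $\alpha$, $\beta\vee\bar m$, $\alpha\vee m$ and $\beta\vee m$. Lemma 9(c) then gives the two handles. In particular, we capture $y$.

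All further applications of Resolve-Cooper eliminate $y$, by the following *remainder step*. Suppose $t_0+E\ge1$ is in $C$, where $E$ involves neither $y$ nor the $t_i$. Let $a\in\{2,3\}$ and $c\in\{1,a\}$. By Lemma 9(d) and (b), learn

$$ay+ct_1+E\ge1\ ,\qquad\bar y+t_1\ge1\ .$$

Forget all other inequalities except the input, the bounds, the handles and the gate clauses of Section 5.3. Falsify $t_1$ and the literals of $E$. If these decisions are quiet, Lemma 7 gives a fresh $k$ with

$$0\le k\le a-1\ ,\qquad a\mid k+1-ct_1-E\ .\tag{4}$$

Most constraints cannot affect quietness here. Those containing $y$ are irrelevant, because $y$ is an undecided input variable. This covers the two inequalities above and the five congruences of Lemma 8. A handle can be active only for the variable of $t_0$, and $t_0=1$ satisfies all handles. A later bridge can be active only for its own variable, which is undecided, occurs elsewhere only in its bounds, and has a value that satisfies the bridge. So it suffices to check the input clauses and the constraints of the gates, together with the bounds.

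**Lemma 10** *All input variables can be captured by a run of polynomial size.*

*Proof* Suppose some input variable is not captured. Since $F$ is connected, some clause has both captured and uncaptured variables. Resolving the captured ones against their handles gives a clause $t_0\vee G$, where $G$ is nonempty and has only uncaptured variables.

While $F$ has a clause $\bar m\vee G'$ with $m\in G$ and $G'\subseteq G\setminus\{m\}$, resolve with it to remove $m$ from $G$. As $F$ has no unit clauses, $G$ stays nonempty. Set all weights to $1$, learn $t_0+2G\ge1$, and take a remainder step with $E=2G$, $a=2$ and $c=1$.

To check quietness, let $m\in G$ and give $m$ the value $1$. This satisfies the input clauses that contain $m$. An active input clause that contains $\bar m$ also contains the complement of another literal of $G$, since otherwise we would have removed $m$. So it is satisfied too.

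The congruence (4) is a bridge to $t_1$ with load $G$. It lets us capture at least one more variable, and we repeat. ∎

### 5.3 Gates

A *gate* is the variable $k$ of a remainder step with $c=a$. Its *signal* is its upper literal $s=a-1-k$. Whatever the value of $t_1$, the congruence (4) says that

$$s\equiv-E\pmod a\ .$$

We use three kinds of gates.

| Gate | Arguments | $a$ | $E$ |
|---|---|---|---|
| $s=x$ | an input variable $x\ne y$ | $2$ | $x$ |
| $s=v\oplus w$ | distinct signals $v,w$ | $2$ | $v+w$ |
| $s=v\wedge w$ | distinct signals $v,w$ and a signal $z=v\oplus w$ | $3$ | $v+w+2z$ |

In the last row, $E$ takes the values $0$, $3$ and $2$ when none, one and both of $v,w$ are true, as required.

**Lemma 11** *Suppose the arguments of a gate are captured. Then we can introduce the gate as a captured Boolean variable, together with weighted clauses that define it.*

*Proof* Assemble $t_0+E\ge1$ from handles and take the remainder step. At most one input variable is decided, so no input clause is fully decided. Setting all input variables and all signals to $0$ agrees with the decisions. It also satisfies the bounds, congruences and clauses of all earlier gates, for either value of $t_1$. Hence the decisions are quiet.

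Call a choice of one bound for each variable in (4) a *corner*. At a corner, we use Lemma 6(a) with the literals that vanish there and with $c_i'=c_i\bmod a$. The literal of $t_1$ drops out, and the result is a weighted clause that excludes the values of the other variables. For $a=2$, the lemma applies at every corner that violates (4), and we obtain the defining clauses.

Let $a=3$, and consider a violating corner with $z=v\oplus w$. In

$$g=k+1-3t_1-v-w-2z\ ,$$

the variable $k$ and the variables of $v$ and $w$ have coefficient $1$, because signals are upper literals. If these three variables are not all at the same end of their ranges, we can choose $\lambda$ so as to use either $g$ or $-g$. One of the two has $c_0\equiv-1$. If all three are at their upper bounds, the corner is not violating. If all are at their lower bounds, then $v=w=1$ and $g\equiv k-1$. With a lower bound of $0$ or $1$ for $k$, a violation means $k=0$, and then $c_0\equiv-1$. So the lemma always applies.

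First use it at the four such corners with $k=0$, that is, $s=2$. Together with the clauses for $z$, resolution on $v,w,z$ gives $c'k\ge1$ for some $c'\ge2$. We count this inequality among the bounds and designate it for propagation in all later base states. The variable $k$ is now Boolean, with range $[1,2]$. Next, use the lemma at the four violating corners with $z=v\oplus w$ in the new range. With the clauses for $z$, the resulting *gate clauses* define $s=v\wedge w$.

For every kind of gate, each literal of the new variable occurs in a defining clause together with literals of captured variables. Resolve those against their handles and apply Lemma 9(c). This captures the gate. ∎

**Theorem 2 (Equivalence)** *An ER refutation of a proper formula $F$ can be turned, in polynomial time, into a reasonable run of CutSat with restarts from $C_F$ to $\mathsf{unsat}$, where $U$ is the set of input variables and the order may change. Conversely, for any formula $F$, a run from $C_F$ to $\mathsf{unsat}$ can be turned into an ER refutation of $F$ in polynomial time.*

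*Proof* The converse follows from Lemmas 3 and 1. For the simulation, apply Lemma 8. Unless this already ends the run, apply Lemma 10.

We may assume that no definition in the refutation has $y$ as an argument. To arrange this, restrict the refutation by $y=0$ and by $y=1$, using separate extension variables, and join the two by resolving on $y$. By substituting away trivial definitions, we may also assume that the two arguments of each definition have different variables.

Copy every input variable other than $y$ by a gate, and process the definitions in order. The arguments of $e\leftrightarrow\alpha\wedge\beta$ are represented by two signals $v,w$ or their complements. Introduce $z=v\oplus w$ and $n=v\wedge w$. Since

$$v\wedge\bar w=v\oplus n\ ,\qquad\bar v\wedge w=w\oplus n\ ,\qquad\bar v\wedge\bar w=\overline{z\oplus n}\ ,$$

at most one more gate gives a literal that represents $e$.

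When all gates are present, each clause of each definition is implied by constantly many gate clauses. So a subclause of it has a resolution derivation of constant length. By Lemma 5 we follow these derivations, and then the given refutation, keeping a subclause of each of its clauses. The run ends in $\mathsf{unsat}$.

There are polynomially many episodes, each with polynomially many transitions. The weights in Lemma 8 have polynomial length: they at most double along each propagation chain, and the later steps add small multiples of them. Lemma 9(c) therefore takes polynomially many episodes. Handles have weights $1$ and gate clauses have constant weights. In the remaining resolution steps, Lemma 5 keeps the length of the weights polynomial. ∎

The run uses only the moduli $2$ and $3$. It never applies Solve-Div, and never applies Resolve-Cooper to a variable that it has introduced.

## 6 Consequences

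Throughout this section, runs are as in Theorem 2.

**Corollary 1 (Speed-Up)** *There are proper formulas of size $N$ that have refuting runs of size $N^{O(1)}$, while every cutting-planes refutation, and every refuting run without Resolve-Cooper, has size $2^{N^{\Omega(1)}}$.*

*Proof* Let $F$ be a clique-coloring formula with the parameters for which Pudlák [22] proves this lower bound for cutting planes. It reduces to the pigeonhole principle, and so has ER refutations of polynomial size [11]. Both facts carry over to $F^+$, the first by fixing the new variable and the second by resolving on it. Apply Theorem 2 and Lemma 3. ∎

**Corollary 2 (Simulation)** *On proper formulas, CutSat with restarts polynomially simulates cutting planes and DRAT. It has refuting runs of polynomial size for all unsatisfiable proper formulas if and only if extended Frege is polynomially bounded.*

*Proof* ER simulates both systems [13,18] and is equivalent to extended Frege [12]. For the second statement, pass from $F$ to $F^+$. ∎

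Cutting-planes refutations have *feasible interpolation* [22]. A refutation of $A(p,q)\wedge B(p,r)$ gives a circuit of polynomial size that, on input $p$, names an unsatisfiable side. Strong conflict resolution is unlikely to preserve this property.

**Corollary 3 (Interpolation)** *Runs of CutSat with restarts do not have feasible interpolation, unless RSA can be broken by circuits of polynomial size.*

*Proof* An ER refutation of $A\wedge B$ gives a run for $(A\wedge B)^+$. Treat the new variable as shared and fix it in the interpolating circuit. Feasible interpolation for runs would thus give it for ER, and Krajíček and Pudlák [19] showed that this breaks RSA. ∎

## 7 Conclusion

On proper formulas, the bounded variable that CutSat introduces to avoid a disjunction is as powerful as an arbitrary definition. With restarts and a suitable strategy, it takes the procedure from at most cutting planes to exactly extended resolution, although each such variable must come from a conflict.

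For general integer programs we proved the equivalence only for the inference rules. We do not know whether the search procedure attains it without a prior translation into clauses. It is also open whether Theorem 2 survives eager propagation, a fixed variable order, or the removal of restarts. Finally, our runs are built from a known proof and give no heuristic for finding one. They do suggest that Cooper's rule deserves to be tried on bounded problems and learned constraints.
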